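\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newenvironment{proof}[1][Proof:]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\def\0{{\bf 0}} \def\A{{\bf A}} \def\H{{\bf H}}
\def\a{{\bf a}} \def\b{{\bf b}} \def\c{{\bf c}} \def\d{{\bf d}}
\def\g{{\bf g}} \def\h{{\bf h}} \def\p{{\bf p}} \def\r{{\bf r}}
\def\s{{\bf s}} \def\u{{\bf u}} \def\v{{\bf v}} \def\w{{\bf w}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\z{{\bf z}}
\def\bxi{\boldsymbol{\xi}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\T{{\rm T}}

\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Hessian-only interior-point algorithm for convex optimization
and the limits of such algorithms}
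\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether an interior-point method can work with Hessians
alone. A randomized algorithm is given that evaluates neither the barrier
nor its gradient. For every $\nu$-self-concordant barrier, it needs
$O(\sqrt{\nu}\log(1/\epsilon))$ Hessians in expectation from a central
starting point. This is the classical bound for methods that do use the
gradient, and it extends to infeasible starting points. Randomization is
proved to be necessary: every deterministic Hessian-only algorithm needs
$\Omega(\nu^{2/3})$ Hessians for $\epsilon=1/\nu$, even from the analytic
center. The cost of a poorly centered start is also determined. For fixed
accuracy and off-centrality $1\le\kappa\le\nu$, the dimension-free
randomized complexity is $\Theta(\sqrt{\nu\kappa})$, and the proposed
algorithm attains it.

\vspace{0.2in}\noindent
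{\bf keywords:} Interior-point algorithm; Self-concordant barrier;
Hessian oracle; Convex optimization

\vspace{0.1in}\noindent
MSC class: 90C51 90C25 90C60
\end{abstract}

\section{Introduction}

The theory of self-concordant barriers \cite{nn94} extends the
interior-point methods of linear programming to general convex sets. With
a barrier of parameter $\nu$, a path-following method goes from the
analytic center to relative accuracy $\epsilon$ in
$O(\sqrt{\nu}\log(1/\epsilon))$ iterations. The method uses two kinds of
information. The Hessian gives the tangent of the central path, and the
gradient brings the iterate back to the path.

The arc-search algorithm of Yang \cite{yang22}, for a convex objective $f$
and linear constraints, is unusual in this respect. It replaces
$\nabla f(\x)$ in the residual by $\nabla^2f(\x)\x$, and it omits the third
derivative from the equation of the arc. Its search directions therefore
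depend on $f$ only through the Hessian. We will see that this residual
changes the problem being solved. But the design raises a natural
question. \emph{Can an interior-point method be driven by Hessians alone,
and how many does it need?}

Several earlier methods are related to this question. Dikin's affine
scaling method \cite{dikin67} uses only the Hessian of the logarithmic
barrier. Its continuous trajectories are well understood \cite{am91}, and
they can pass near exponentially many vertices \cite{ms89}. Its polynomial
variants in \cite{mar90,jrt96,rs14} rely on dual iterates or on the
structure of special cones. The Dikin walk \cite{kn12,nar16} uses only
Hessians and applies to general barriers, but the resulting optimization
bounds grow polynomially with the dimension. Methods with inexact
derivatives \cite{pw17,bk18} still compute or estimate the gradient.
Vladu \cite{vladu23} studied the opposite question, of working with
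gradients alone. We know of no earlier dimension-free upper bound for a
general barrier accessed through its Hessian, and of no lower bound that
measures the loss of the gradient.

In this paper, we first show that the Hessian of the objective is not
enough, and we then study the Hessian of a barrier. Let $\kappa$ be the
off-centrality of the initial point, defined in (\ref{kappa}). It is zero
at the analytic center. The main results are the following.
\begin{itemize}
\item[(i)] A randomized algorithm with two Hessians and one factorization
per iteration needs $O(\sqrt{\nu L(\kappa+L)})$ expected iterations, where
$L=\log(2/\epsilon)$ (Theorem~\ref{thm:main}). It solves the problem of
\cite{yang22} from an infeasible start, given a barrier for the epigraph
of $f$ (Theorem~\ref{thm:infeasible}).
\item[(ii)] Every randomized algorithm needs
$\Omega(\min\{\sqrt{\nu\kappa},\nu\})$ Hessians for constant accuracy
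(Theorem~\ref{thm:rand}). In contrast, the classical bounds with gradients
are logarithmic in $\kappa$. The growth in $\kappa$ saturates, because
$\nu^{3/2}$ Hessians suffice from any start, up to logarithmic factors
(Theorem~\ref{thm:restart}).
\item[(iii)] Every deterministic algorithm needs $\Omega(\nu^{2/3})$
Hessians for $\epsilon=1/\nu$, even from the analytic center
(Theorem~\ref{thm:det}). On the same problems, the algorithm in (i) needs
$O(\sqrt{\nu}\log\nu)$.
\end{itemize}

The proofs use some known ideas. A Hessian at a random point of a segment
was used to estimate a difference of gradients in \cite{zsmhk20}, and a
similar quadrature appears in \cite{sl19}. We use the three-point identity
of \cite{ct93}, and we count iterations by the Cauchy--Schwarz inequality
as in \cite{dn24}. Our restarts are in the spirit of rescaling methods
\cite{chubanov15}. The lower bounds hide a chain of directions by a
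rotation, following \cite{ny83,cdhs20}.

Section~\ref{sec:description} describes the problem, and
Section~\ref{sec:algorithm} derives the algorithm.
Section~\ref{sec:convergence} establishes its iteration bounds.
Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:conclusion} concludes. The construction of one barrier is
completed in Appendix~\ref{sec:appendix}.

\section{Problem description}\label{sec:description}

Vectors are printed in bold, and $|\x|$ is the Euclidean norm. The
iteration index is a superscript for vectors and a subscript for scalars.

The problem considered in \cite{yang22} is
\begin{equation}
\min f(\x)\quad{\rm s.t.}\quad \A_E\x=\b_E,\quad \A_I\x-\s=\b_I,\quad
\s\ge\0,
\label{CP}
\end{equation}
where $f$ is convex, $\x\in\R^n$ and $\s\in\R^p$. Since
\[
\nabla^2f(\x)\x=\nabla\big(\x^\T\nabla f(\x)-f(\x)\big),
\]
the modified conditions of \cite{yang22} are the KKT conditions of a
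different objective, namely $\x^\T\nabla f-f$.

\begin{remark}
In Example 1 of the arXiv version of \cite{yang22},
$f=x_1+x_2-5\log x_1-7\log x_2-15$. The reported solution $(1,1)$ has value
$-13$, while the feasible starting point $(5,5)$ has value
$-5-12\log5<-24$. The point $(1,1)$ minimizes
$\x^\T\nabla f-f=5\log x_1+7\log x_2+3$ over the feasible set.
\end{remark}

No other use of $\nabla^2f$ gives a bound that is logarithmic in the
accuracy. This follows from a standard argument for quadrature.

\begin{proposition}
Consider the $C^3$ functions on $[0,3]$ with $f'(0)=-2$, $1\le f''\le2$ and
$|f'''|\le1$. An algorithm that evaluates only $f''$, and minimizes each
such function to within $\epsilon$ with probability at least $2/3$, needs
$\Omega(\epsilon^{-1/4})$ evaluations.
\end{proposition}
\begin{proof}
Suppose that it makes $N$ evaluations. Run it on $f_0=(x-2)^2/2$ and divide
$[0,1]$ into $4N$ equal open intervals. One of them is queried with
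probability at most $1/4$. Add to $f_0''$ a nonnegative bump supported in
this interval, with slope at most $1$ and integral $m=\Theta(N^{-2})$. This
gives an admissible $f_1$ with minimizer $2-m$. If $\epsilon<m^2/8$, no
point is $\epsilon$-optimal for both functions. The two success
probabilities then sum to at most $5/4<4/3$.
\end{proof}

We therefore turn to the Hessian of a barrier. Let $Q\subset\R^n$ be open
and convex, with closure $\bar Q$. Let $F\in C^3(Q)$ have a positive
definite Hessian $\H(\x)$ and tend to infinity at the boundary. Put
$\|\h\|_\x^2=\h^\T\H(\x)\h$, and let $\|\cdot\|_\x^*$ be the dual norm. We
call $F$ a \emph{$\nu$-barrier}, $\nu\ge1$, if
\[
|\nabla^3F(\x)[\h,\h,\h]|\le2\|\h\|_\x^3,\qquad
|\nabla F(\x)^\T\h|\le\sqrt{\nu}\,\|\h\|_\x .
\]
Given $\c\ne\0$ and $\x^0\in Q$, we consider
\begin{equation}
\min\ \c^\T\x\quad{\rm s.t.}\quad\x\in\bar Q .
\label{LP}
\end{equation}
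If $\x^*$ is optimal, an \emph{$\epsilon$-solution} is a point $\x\in Q$
with $\c^\T(\x-\x^*)\le\epsilon\,\c^\T(\x^0-\x^*)$. A \emph{Hessian-only
algorithm} may query any $\x\in\R^n$. It receives $\H(\x)$ if $\x\in Q$, and
the answer ``outside'' otherwise. It has no other access to $Q$ or $F$.

\begin{remark}
A logarithmically homogeneous barrier on a cone satisfies
$\H(\x)\x=-\nabla F(\x)$. Passing to the conic hull of $Q$ does not remove
the difficulty, because the Hessian of the extended barrier contains
$\nabla F$.
\end{remark}

Define
\[
\gamma(\y,\x)=\nabla F(\x)^\T(\x-\y),\qquad
B(\y,\x)=F(\y)-F(\x)+\gamma(\y,\x).
\]
The function $B$ is the Bregman distance. For bounded $Q$, we say that
$\x^0$ has \emph{off-centrality} at most $\kappa$ if
\begin{equation}
\gamma(\y,\x^0)\le\nu\kappa\quad\mbox{for all }\y\in\bar Q .
\label{kappa}
\end{equation}
Let $\omega(t)=t-\log(1+t)$ and $\omega_*(t)=-t-\log(1-t)$. The following
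properties hold for $\x\in Q$; see \cite[Section 2.3]{nn94} and
\cite[Sections 4.1 and 4.2]{nesterov04}.
\begin{itemize}
\item[(P1)] If $t=\|\h\|_\x<1$, then $\x+\h\in Q$,
$B(\x+\h,\x)\le\omega_*(t)$, and
$(1-t)^2\H(\x)\preceq\H(\x+\h)\preceq(1-t)^{-2}\H(\x)$.
\item[(P2)] For $\y\in Q$, $B(\y,\x)\ge\omega(\|\y-\x\|_\x)$. Hence
$t\|\y-\x\|_\x\le B(\y,\x)+\omega_*(t)$ for $0\le t<1$.
\item[(P3)] For $\y\in\bar Q$ and $0\le t<1$, we have
$\gamma(\y,\x)\ge-\nu$ and $F(\x+t(\y-\x))\le F(\x)-\nu\log(1-t)$.
\item[(P4)] For $\y\in Q$, $F(\y)\ge F(\x)-\nu\log(1+\gamma(\y,\x)/\nu)$.
\end{itemize}

\begin{lemma}\label{lem:norm}
For $\x\in Q$ and $\y\in\bar Q$, we have
$\|\y-\x\|_\x\le4\nu+2\gamma(\y,\x)$.
\end{lemma}
\begin{proof}
Let $\z=(\x+\y)/2$. By (P3), $B(\z,\x)\le\nu\log2+\gamma(\y,\x)/2$. Apply
(P2) to $\z$ with $t=1/2$, and use $\nu\log2+\omega_*(1/2)\le\nu$.
\end{proof}

In particular, the usual centering condition
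$\|\nabla F(\x^0)\|^*_{\x^0}\le1/4$ implies (\ref{kappa}) with $\kappa=2$.

\section{The interior-point algorithm with a random correction}
\label{sec:algorithm}

Consider the curve $\x[t]$ defined by $\nabla F(\x[t])=\nabla F(\x^0)-t\c$.
Its first two derivatives satisfy
\begin{equation}
\H\dot\x=-\c,\qquad \H\ddot\x=-\nabla^3F[\dot\x,\dot\x].
\label{derivatives}
\end{equation}
The gradient appears in neither equation. The right-hand side of the second
one is the kind of term that is omitted in \cite{yang22}. We keep this term,
and we estimate it from one more Hessian. If $U$ is uniform on $[0,1]$, then
\begin{equation}
\E\,[\H(\x+U\d)-\H(\x)]\,\d=\nabla F(\x+\d)-\nabla F(\x)-\H(\x)\d .
\label{unbiased}
\end{equation}
The right-hand side is the whole linearization error of the step $\d$, and
its leading term is $\frac12\nabla^3F[\d,\d]$. We subtract the estimate one
iteration later.

\begin{algorithm}\label{alg:main}
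{\bf (a Hessian-only interior-point algorithm)}\newline\upshape
\indent Initial point: $\x^0\in Q$ and $\r^0=\0$.\newline
\indent{\bf for} iteration $k=0,1,2,\ldots$
\begin{itemize}
\item[] Step 1: Evaluate $\H(\x^k)$ and set $\tau_k=1/(20\|\c\|_{\x^k}^*)$.
\item[] Step 2: Solve $\H(\x^k)\d^k=-\tau_k\c-\r^k$ and set
$\x^{k+1}=\x^k+\d^k$.
\item[] Step 3: Draw $U_k$ uniformly from $[0,1]$, independently of the past.
\item[] Step 4: Set $\r^{k+1}=[\H(\x^k+U_k\d^k)-\H(\x^k)]\,\d^k$.
\end{itemize}
\indent{\bf end (for)}
\end{algorithm}

The algorithm does not need $\nu$. The next lemma shows that, for every
outcome of the random draws, it stays in $Q$ and decreases the objective.

\begin{lemma}\label{lem:step}
For all $k$, we have $\x^k\in Q$ and
\[
\|\r^k\|_{\x^k}^*\le\frac1{80},\qquad
\frac3{80}\le\|\d^k\|_{\x^k}\le\frac1{16},\qquad
\tau_k\c^\T\d^k\le-\frac3{1600}.
\]
\end{lemma}
\begin{proof}
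Suppose that $\x^k\in Q$ and that the first inequality holds, as is the case
for $k=0$. The bounds on $\|\d^k\|_{\x^k}=\|\tau_k\c+\r^k\|^*_{\x^k}$ follow
from the triangle inequality. Also
$\tau_k\c^\T\d^k\le-\frac1{400}+\frac1{20}\cdot\frac1{80}$. By (P1),
$\x^{k+1}\in Q$ and
\[
\|\r^{k+1}\|^*_{\x^{k+1}}\le\frac{16}{15}\|\r^{k+1}\|^*_{\x^k}
\le\frac{16}{15}\left(\frac{256}{225}-1\right)\frac1{16}<\frac1{80}.
\]
\end{proof}

\begin{remark}
The random errors accumulate and are never measured. We do not claim that
the iterates stay in a neighborhood of the curve, and the analysis uses no
such neighborhood.
\end{remark}

\section{Convergence analysis}\label{sec:convergence}

Fix $\z\in Q$ and define
\[
V_k=B(\z,\x^k)+(\r^k)^\T(\z-\x^k).
\]
Let $\E_k$ be the expectation given $U_0,\ldots,U_{k-1}$. These variables
determine $\r^k$, and therefore they also determine $\x^{k+1}$.

\begin{lemma}\label{lem:potential}
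For all $k$, we have $V_k\ge-1$ and
\[
\E_kV_{k+1}\le V_k-\tau_k\c^\T(\x^{k+1}-\z).
\]
\end{lemma}
\begin{proof}
By (P2) and Lemma~\ref{lem:step}, $V_k\ge-\omega_*(1/80)\ge-1$. Write
$\g^k=\nabla F(\x^k)$. The three-point identity reads
\[
B(\z,\x^{k+1})-B(\z,\x^k)=(\g^{k+1}-\g^k)^\T(\x^{k+1}-\z)-B(\x^{k+1},\x^k).
\]
From (\ref{unbiased}) and Step 2,
$\E_k\r^{k+1}=\g^{k+1}-\g^k+\tau_k\c+\r^k$. The unknown gradients cancel in
the change of $V_k$, and we obtain
\[
\E_kV_{k+1}-V_k=-\tau_k\c^\T(\x^{k+1}-\z)-(\r^k)^\T\d^k-B(\x^{k+1},\x^k).
\]
Let $t=\|\d^k\|_{\x^k}\ge3/80$. Then (P2) gives
\[
B(\x^{k+1},\x^k)\ge\omega(t)\ge\frac{t^2}{2(1+t)}\ge\frac t{80}
\ge|(\r^k)^\T\d^k|,
\]
which proves the claim.
\end{proof}

This inequality yields the main iteration bound. For $\kappa\ge0$ and
$0<\epsilon<1$, let
\[
{\cal K}(\kappa,\epsilon)=1+L+24\sqrt{L(1+\nu\kappa+\nu L)},\qquad
L=\log(2/\epsilon).
\]

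\begin{theorem}\label{thm:main}
Let $\y\in\bar Q$ satisfy $\c^\T\y<\c^\T\x^0$ and
$\gamma(\y,\x^0)\le\nu\kappa$. Let $K$ be the first index at which
Algorithm~\ref{alg:main} satisfies
$\c^\T(\x^K-\y)\le\epsilon\,\c^\T(\x^0-\y)$. Then
$\E K\le{\cal K}(\kappa,\epsilon)$.

In particular, if $\x^0$ has off-centrality $O(1)$, an $\epsilon$-solution
of (\ref{LP}) is reached in $O(\sqrt{\nu}\log(2/\epsilon))$ expected
iterations.
\end{theorem}
\begin{proof}
Take $\z=\y+\frac\epsilon2(\x^0-\y)$. By (P3),
$V_0=B(\z,\x^0)\le\nu L+\nu\kappa$. Put $\Delta_k=\c^\T(\x^k-\z)$. For $k<K$,
we have $\Delta_k>\frac\epsilon2\c^\T(\x^0-\y)$. Hence $\Delta_k>0$ and
$\log(\Delta_0/\Delta_k)\le L$.

Fix an integer $m$, and let
\[
M=\min\{K-1,m\},\qquad a_k=\tau_k\Delta_{k+1},\qquad S=\sum_{k<M}a_k .
\]
The event $\{k<M\}$ is determined by $\x^0,\ldots,\x^{k+1}$, hence by
$U_0,\ldots,U_{k-1}$. Each $V_k$ is a continuous function of
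$(U_0,\ldots,U_{k-1})\in[0,1]^k$, so it is bounded. Summing
Lemma~\ref{lem:potential} over $k<M$ therefore gives
\begin{equation}
\E S\le V_0-\E V_M\le1+\nu\kappa+\nu L .
\label{energy}
\end{equation}
Let $b=3/1600$. By Lemma~\ref{lem:step}, $\tau_k\Delta_k\ge a_k+b$. Thus,
for $k<M$,
\[
\log\frac{\Delta_k}{\Delta_{k+1}}\ge1-\frac{\Delta_{k+1}}{\Delta_k}
\ge\frac b{a_k+b}.
\]
The Cauchy--Schwarz inequality now gives
\[
M^2\le\sum_{k<M}\frac b{a_k+b}\ \sum_{k<M}\frac{a_k+b}b\le L\,(M+S/b),
\]
so that $M\le L+\sqrt{LS/b}$. Take expectations, use (\ref{energy}),
Jensen's inequality and $b^{-1/2}<24$, and let $m\to\infty$.
\end{proof}

Since the objective decreases, the iterate with index
$\lceil4{\cal K}\rceil$ has the required accuracy with probability at least
$3/4$. The best of $j$ independent runs fails with probability at most
$4^{-j}$.

We now return to problem (\ref{CP}). The customary large starting point of
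an infeasible method has the property that Theorem~\ref{thm:main} requires.

\vspace{0.05in}\noindent{\bf Assumptions:}
\begin{itemize}
\item[(A1)] Problem (\ref{CP}) has a solution $(\bar\x,\bar\s)$, with
multipliers $\bar\y$ and $\bar\z\ge\0$ such that $\bar\x$ minimizes
$f(\x)+\bar\y^\T(\A_E\x-\b_E)-\bar\z^\T(\A_I\x-\b_I)$ and
$\bar\z^\T\bar\s=0$.
\item[(A2)] The epigraph of $f$ is closed, and its interior has a
$\nu_f$-barrier $\Phi(\x,t)$ whose Hessian can be evaluated.
\item[(A3)] The point $(\x^0,t_0)$ is in the interior of the epigraph, and
$2(\x^0,t_0)-(\bar\x,f(\bar\x))$ is in the epigraph. Moreover, $\s^0>\0$,
$2\s^0\ge\bar\s$ and $\Lambda\ge1+|\bar\y^\T\r_E-\bar\z^\T\r_I|$, where
$\r_E=\A_E\x^0-\b_E$ and $\r_I=\A_I\x^0-\s^0-\b_I$.
\end{itemize}
If $f$ is finite everywhere, (A3) holds for any $\x^0$ once $t_0$, $\s^0$ and
$\Lambda$ are large enough. We use the standard artificial problem of
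minimizing $t+\Lambda\theta$ on the affine space
\[
\A_E\x-\b_E=\theta\r_E,\qquad\A_I\x-\s-\b_I=\theta\r_I,
\]
with the barrier $\Phi(\x,t)-\sum_i\log s_i-\log\theta$.

\begin{theorem}\label{thm:infeasible}
Assume (A1)--(A3), and let $\Gamma=t_0+\Lambda-f(\bar\x)$. Apply
Algorithm~\ref{alg:main} to the artificial problem from $(\x^0,t_0,\s^0,1)$.
After $O(\sqrt{\nu_f+p}\,\log(2/\epsilon))$ expected iterations, we have
$\s>\0$, $f(\x)-f(\bar\x)\le\epsilon\Gamma$, and the constraint residuals are
$\theta\r_E$ and $\theta\r_I$ with $0<\theta\le\epsilon\Gamma$.
\end{theorem}
\begin{proof}
The barrier has parameter $\nu=\nu_f+p+1$. At every point of its domain,
(A1) gives $f(\x)\ge f(\bar\x)-(\Lambda-1)\theta$. Hence
\begin{equation}
t+\Lambda\theta-f(\bar\x)\ge\max\{\theta,\ f(\x)-f(\bar\x)\}.
\label{penalty}
\end{equation}
In particular $\Gamma\ge1$. Let $\y=(\bar\x,f(\bar\x),\bar\s,0)$. By (A3),
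both $\y$ and its reflection through the initial point lie in the closure of
the domain. Applying (P3) to the reflection shows that the value of $\gamma$
at $\y$, taken from the initial point, is at most $\nu$. Now use
Theorem~\ref{thm:main} with $\kappa=1$, and then (\ref{penalty}).
\end{proof}

For large $\kappa$, the bound of Theorem~\ref{thm:main} can be improved by
restarts. Each restart moves the initial point slightly toward the end of
the previous run.

\begin{algorithm}\label{alg:restart}
{\bf (restarts for a poorly centered point)}\newline\upshape
\indent Data: $\a^0=\x^0$ with off-centrality at most $\kappa$, where
$\kappa\ge1$.\newline
\indent Parameters: $\lambda=1/(100\nu)$, $\sigma=1/(\nu(1+\kappa)^3)$,
$J=\lceil110\nu\log(1+\kappa)\rceil$.\newline
\indent{\bf for} $j=0,\ldots,J-1$
\begin{itemize}
\item[] Step 1: Run Algorithm~\ref{alg:main} from $\a^j$ for
$\lceil16{\cal K}(11,\sigma\epsilon)\rceil$ iterations. Call the last iterate
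$\y^j$.
\item[] Step 2: Set $\a^{j+1}=\a^j+\lambda(\y^j-\a^j)$.
\end{itemize}
\indent{\bf end (for)}\newline
\indent Return the $\y^j$ with the smallest objective value.
\end{algorithm}

\begin{lemma}\label{lem:anchor}
We always have $F(\a^{j+1})\le F(\a^j)+\frac1{99}$. If
$\gamma(\y^j,\a^j)\ge6\nu$, then
$F(\a^{j+1})\le F(\a^j)+\frac1{99}-\frac1{26}$.
\end{lemma}
\begin{proof}
The first claim follows from (P3), because $-\nu\log(1-\lambda)\le1/99$. For
the second, write $\gamma=\gamma(\y^j,\a^j)$. Lemma~\ref{lem:norm} gives
$\|\y^j-\a^j\|_{\a^j}\le3\gamma$. Let $\a'=\a^j+(\y^j-\a^j)/(18\gamma)$. By
(P1),
\[
F(\a')\le F(\a^j)-\tfrac1{18}+\omega_*(\tfrac16)\le F(\a^j)-\tfrac1{26}.
\]
Since $1/(18\gamma)<\lambda$, we have $\a^{j+1}=\a'+t(\y^j-\a')$ with
$0\le t\le\lambda$. Apply (P3) again.
\end{proof}

\begin{theorem}\label{thm:restart}
Let $Q$ be bounded. Algorithm~\ref{alg:restart} returns an
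$\epsilon$-solution with probability at least $1-2^{-J}$. The number of
Hessians it evaluates is
\[
O\big(\nu^{3/2}\log(1+\kappa)\log(\nu(1+\kappa)/\epsilon)\big).
\]
\end{theorem}
\begin{proof}
The count follows from the parameters. We first bound $\gamma(\x^*,\a^j)$.
Let $m=4\nu+2\nu\kappa$. By Lemma~\ref{lem:norm} and (P1),
$\x^0+(\x^0-\x^*)/m\in\bar Q$. By induction,
\[
\a^j\in\pi_j\x^*+(1-\pi_j)\bar Q,\qquad\pi_j=(1-\lambda)^j/(m+1).
\]
The function $\gamma(\cdot,\a^j)$ is affine, vanishes at $\a^j$, and is at
least $-\nu$ on $\bar Q$. Hence $\gamma(\x^*,\a^j)\le\nu/\pi_j$. For $j<J$, we
have $(1-\lambda)^{-j}\le e^{j/(99\nu)}\le(1+\kappa)^2$. Together with
$m+1\le5\nu(1+\kappa)$, this gives
\begin{equation}
\sigma\,\gamma(\x^*,\a^j)\le5\nu .
\label{far}
\end{equation}

Let $\z^j$ minimize the objective over
$S_j=\{\y\in\bar Q:\gamma(\y,\a^j)\le11\nu\}$. This set contains $\a^j$ in its
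interior. Call run $j$ \emph{good} if
$\c^\T(\y^j-\z^j)\le\sigma\epsilon\,\c^\T(\a^j-\z^j)$. By
Theorem~\ref{thm:main} and Markov's inequality, each run is good with
conditional probability at least $15/16$. The probability that more than
half of the runs are not good is therefore at most $2^J16^{-J/2}=2^{-J}$.

Suppose that run $j$ is good and $\gamma(\y^j,\a^j)<6\nu$. By (\ref{far}),
$\y^j+\sigma(\x^*-\y^j)\in S_j$. Since $\c^\T\a^j\le\c^\T\x^0$, we get
\[
\sigma\,\c^\T(\y^j-\x^*)\le\c^\T(\y^j-\z^j)\le\sigma\epsilon\,\c^\T(\x^0-\x^*),
\]
so $\y^j$ is an $\epsilon$-solution. If at least half of the runs are good
and none gives an $\epsilon$-solution, then Lemma~\ref{lem:anchor} yields
\[
F(\a^J)\le F(\x^0)+\frac J{99}-\frac J{52}<F(\x^0)-\nu\log(1+\kappa).
\]
This contradicts (P4) and (\ref{kappa}).
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, the output of an algorithm counts as its last query. The
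letter $C$ denotes positive absolute constants. We fix a smooth
$\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

It is enough to verify the barrier inequalities up to constants. Suppose
that $G\in C^3(Q)$ tends to infinity at the boundary and that, for some norms
$|\cdot|_\x$,
\begin{equation}
\nabla^2G[\h,\h]\ge\frac{|\h|_\x^2}C,\quad
|\nabla^3G[\h,\h,\h]|\le C|\h|_\x^3,\quad
|\nabla G[\h]|\le C\sqrt W|\h|_\x .
\label{uptoC}
\end{equation}
Then direct substitution shows that $C^5G$ is a $C^8W$-barrier.

\subsection{A chain that the Hessian reveals one link at a time}

Take an orthogonal decomposition $\R^n=\bigoplus_{i=1}^N(\R\v_i\oplus E_i)$,
where the $\v_i$ are unit vectors. Write $y_i=\v_i^\T\x$ and $y_{N+1}=0$, and
let $\u_i$ be the projection of $\x$ on $E_i$. Put
\[
q_k=\sum_{i\ge k}(y_i^2+|\u_i|^2)=|\x|^2-\sum_{i<k}(y_i^2+|\u_i|^2).
\]
For a small $\eta\in(0,1/2]$, let
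\[
Q_1=\{\x:\ y_i>-1,\ \ |\u_i|^2<2,\ \ y_i-y_{i+1}<1/\eta,\ \ 1\le i\le N\}.
\]
The maximum of $y_1$ on $\bar Q_1$ is $N/\eta$. It is attained at the point
$\x^*$ with $y_i=(N+1-i)/\eta$ and $\u_i=\0$. On the other hand, adding the
first $k$ link constraints gives
\begin{equation}
y_1<k/\eta+y_{k+1}\quad\mbox{on }Q_1 .
\label{progress}
\end{equation}

The logarithmic barrier $F_0$ of $Q_1$ is a $3N$-barrier. It has three terms
$\phi(\zeta)$ of each index $i$, and we assign a model $\hat\phi$ to each:
\[
\begin{array}{lll}
\zeta&\phi&\hat\phi\\ \hline
y_i&-\log(1+y_i)&-y_i+y_i^2/2\\
\u_i&-\log(1-|\u_i|^2/2)&|\u_i|^2/2\\
(y_i,y_{i+1})&-\log(1-\eta(y_i-y_{i+1}))&\eta(y_i-y_{i+1})
\end{array}
\]
Let $F_1$ be obtained from $F_0$ by replacing each $\phi$ with
$\phi+\chi(|\zeta|^2/\eta^2)(\hat\phi-\phi)$. Write
$\|\h\|_1^2=\nabla^2F_1[\h,\h]$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $\eta$ for which the following hold.
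\begin{itemize}
\item[(a)] The function $F_1-F_0$ is bounded, and
$|\nabla F_1[\h]|\le C\sqrt N\|\h\|_1$,
$|\nabla^3F_1[\h,\h,\h]|\le C\|\h\|_1^3$.
\item[(b)] If $\h_i$ is the projection of $\h$ on $E_i$, then
$\sum_{i:|y_i|\le1}(\v_i^\T\h)^2+\sum_i|\h_i|^2\le8\|\h\|_1^2$.
\item[(c)] If $0\le k<N$ and $q_{k+1}<\eta^2/2$, then the constraints of index
$i>k$ hold, and the terms of $F_1$ of index $i>k$ sum to
\begin{equation}
\tfrac12q_{k+1}+\eta y_{k+1}-\sum_{i>k}y_i .
\label{tail}
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $\|\cdot\|_0$ be the local norm of $F_0$. The first two types of terms
show that the left-hand side of (b) is at most $4\|\h\|_0^2$.

On $|\zeta|\le\eta$, the $j$th derivative of $\hat\phi-\phi$ has norm at most
$C\eta^{3-j}$ for $0\le j\le3$. This follows from Taylor's formula, and for
the third type we use $|\eta(y_i-y_{i+1})|\le2\eta^2$. The $j$th derivative of
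the cutoff has norm at most $C\eta^{-j}$. Here $C$ depends neither on $\eta$
nor on the dimensions. Hence the $j$th derivative of each correction has
norm at most $C\eta^{3-j}$, and it vanishes for $|\zeta|>\eta$.

Each variable occurs in at most three terms. The first three derivatives of
$F_1-F_0$ along $\h$ are therefore bounded by $C\sqrt N\|\h\|_0$,
$C\eta\|\h\|_0^2$ and $C\|\h\|_0^3$. Choose $\eta$ with $C\eta\le1/2$. Then
$\|\h\|_1^2\ge\|\h\|_0^2/2$, and (a) and (b) follow. In (c), every term of
index $i>k$ equals its model.
\end{proof}

We fix this $\eta$ from now on. Let
${\cal I}_k=(\v_1,\ldots,\v_k,E_1,\ldots,E_{k-1})$. When $q_{k+1}<\eta^2/2$,
the directions outside ${\cal I}_{k+1}$ enter $F_1$ only through the linear
term in (\ref{tail}). Thus both the Hessian and membership in $Q_1$ are
determined by ${\cal I}_{k+1}$. A single gradient would reveal
$\sum_{i>k}\v_i$.

\subsection{Randomized algorithms}

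The spaces $E_i$ are used to absorb the queries. Their dimensions decrease
so fast that the unknown part of a query lies almost entirely in the next
one.

\begin{theorem}\label{thm:rand}
There is an absolute constant $c_1>0$ with the following property. Let
$\nu,\kappa\ge1$. For every randomized Hessian-only algorithm with at most
$c_1\min\{\sqrt{\nu\kappa},\nu\}$ queries, there is an instance with bounded
$Q$, a $\nu$-barrier and off-centrality at most $\kappa$, on which it finds a
$\frac14$-solution with probability at most $1/4$.
\end{theorem}
\begin{proof}
Take $Q=Q_1$, $\c=-\v_1$ and $\x^0=\0$. By (\ref{tail}) with $k=0$,
\[
-\nabla F_1(\0)^\T\x=\sum_iy_i-\eta y_1\le N^2/\eta\quad\mbox{on }\bar Q_1.
\]
By (\ref{uptoC}), a constant multiple of $F_1$ is a $CN$-barrier with
$\gamma(\cdot,\0)\le CN^2$. The instance is thus admissible when $N$ is a
small enough constant multiple of $\min\{\sqrt{\nu\kappa},\nu\}$. It remains
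to rule out algorithms with at most $N/2$ queries, where $N\ge2$.

The set $Q_1$ lies in the ball of radius $R=(N^3/\eta^2+2N)^{1/2}$. Let
$Z_k=\bigoplus_{i>k}(\R\v_i\oplus E_i)$ and $A=\lceil4NR^2/\eta^2\rceil$.
Choose $\dim E_N=1$, and $\dim E_k=A\dim Z_k$ for $k<N$. Keep $\v_1$ fixed and
apply a uniformly random orthogonal map of $\v_1^\perp$ to the rest of the
decomposition.

Fix the random seed of the algorithm and consider a simulated run. Its $k$th
query $\x^k$ is answered by ``outside'' if $|\x^k|>R$. Otherwise it is
answered by the formulas that are valid when $q_{k+1}<\eta^2/2$. The answer is
a function of $\x^k$ and ${\cal I}_{k+1}$. By induction, $\x^k$ is a function
of ${\cal I}_k$.

Given ${\cal I}_k$, the space $E_k\oplus Z_k$ is known, and $Z_k$ is a
uniformly random subspace of it. If $|\x^k|\le R$, the conditional mean of
$q_{k+1}(\x^k)$ is therefore at most $R^2/A$. By Markov's inequality,
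$q_{k+1}(\x^k)\ge\eta^2/2$ has probability at most $1/(2N)$. With probability
at least $3/4$, this happens for no query in the ball. In that case the
simulated run is the true run, and (\ref{progress}) shows that every feasible
query satisfies
\[
y_1<\frac N{2\eta}+\eta\le\frac{3N}{4\eta}.
\]
No such point is a $\frac14$-solution. Averaging over the seed, we find a
fixed decomposition with the stated property.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and \ref{thm:rand} give the complexity
$\Theta(\sqrt{\nu\kappa})$ for fixed $\epsilon\le1/4$ and $1\le\kappa\le\nu$.
With gradients, the two-phase method of \cite{nn94} needs only
$O(\sqrt\nu\log(\nu(1+\kappa)/\epsilon))$ iterations, because
Lemma~\ref{lem:norm} bounds the asymmetry of $Q$ about $\x^0$ by
$4\nu+2\nu\kappa$. The instances above have dimension $N^{O(N)}$, so the lower
bound concerns estimates that do not depend on the dimension.
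\end{remark}

\subsection{Deterministic algorithms}

We now add a scale variable $\ell$, as in the conic extension of a barrier
\cite[Section 5.1]{nn94}. The initial point has a large $\ell$ and is
perfectly centered, while the chain has to be traversed at $\ell\approx1$.
Ordinarily, the mixed derivatives in $\ell$ and $\x$ would reveal the linear
term in (\ref{tail}). Against a deterministic algorithm, we can arrange that
this term changes only between the queried values of $\ell$.

Let each $E_i$ be spanned by one unit vector $\w_i$, so that $\x\in\R^{2N}$.
Put $\theta=\log\ell$ and $\bxi=\x/\ell$. From now on, $y_i$ and $q_i$ are
evaluated at $\bxi$. The set $Q_2=\{(\ell,\x):\ell>1,\ \bxi\in Q_1\}$ is open
and convex. The following lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:hide}
There is an absolute constant $\delta\in(0,\sqrt\eta/2]$ with the following
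property. Let $N\ge4$ be a power of $4$, let $W=N^{3/2}/\delta^2$, and let
$\Theta_1,\ldots,\Theta_N\subset\R$ have at most $N$ elements each. Then there
are smooth functions $\psi_i(\theta)$ and $P_i(\theta,y_i,q_i)$, determined by
$\Theta_i$ and $N$, such that
\begin{itemize}
\item[(a)] $P_i=\psi_i(\theta)y_i$ when $q_i$ is small enough;
\item[(b)] $(\psi_i(\theta)-1)e^{-\theta}$ is constant near each point of
$\Theta_i$;
\item[(c)] a fixed multiple of
$G=F_1(\bxi)-W\theta-\log(\ell-1)+\sum_iP_i$ is a $CW$-barrier for $Q_2$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:det}
There is an absolute constant $c_2>0$ with the following property. For every
$\nu\ge1$ and every deterministic Hessian-only algorithm with at most
$c_2\nu^{2/3}$ queries, there is an instance with a $\nu$-barrier on which it
does not find a $(1/\nu)$-solution. The set $Q$ is bounded and has dimension
$O(\nu^{2/3})$. Both $Q$ and $F$ are symmetric about $\x^0$, which is
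therefore the analytic center.
\end{theorem}
\begin{proof}
Let $\ell_0=N/\eta$ and take $(\ell_0,\0)$ as the initial point. Let $Q$ be the
intersection of $Q_2$ with its reflection through this point, and let $F$ be
the fixed multiple of
\[
G(\ell,\x)+G(2\ell_0-\ell,-\x).
\]
Then $Q$ is bounded and $F$ is a $CW$-barrier. Take $N$ to be the largest
power of $4$ with $CW\le\nu$, where we may assume $C\ge1$. Then
$N=\Theta(\nu^{2/3})$, and for small $c_2$ it suffices to rule out $N/4$
queries with $N\ge4$. Each query to $F$ is answered by two queries to $G$.

The objective is $2\ell_0\ell-\v_1^\T\x=\ell(2\ell_0-y_1)$, with $\v_1$ fixed in
advance. Its minimum on $\bar Q_2$ is $\ell_0$, attained at $(1,\x^*)$. The
reflected point $(2\ell_0-1,-\x^*)$ has $-1\le y_i\le0$ and $y_i<y_{i+1}$, so
it lies in $\bar Q_2$. Hence the minimum on $\bar Q$ is also $\ell_0$, and the
initial gap is less than $2\ell_0^2$.

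We construct $G$ during the run, starting with $\Theta_1=\emptyset$. At the
$k$th query $(\ell_k,\x^k)$ to $G$, the orthonormal vectors $\v_1,\ldots,\v_k$
and $\w_1,\ldots,\w_{k-1}$ have been chosen. Choose a unit vector $\w_k$
orthogonal to them, such that $\x^k$ lies in the span of these $2k$ vectors.
Choose a unit vector $\v_{k+1}$ orthogonal to this span. Let $\Theta_{k+1}$ be
$\Theta_k$, with $\log\ell_k$ added if $\ell_k>1$. After the last query,
complete the orthonormal basis, and let all remaining $\Theta_i$ equal the
last one.

We check that the $k$th answer does not depend on the later choices. If
$\ell_k\le1$, the answer is ``outside''. Otherwise $q_{k+1}=0$ at the query,
and membership is decided by the constraints of index at most $k$. By
(\ref{tail}) and Lemma~\ref{lem:hide}(a), the terms of $G$ of index $i>k$ sum,
near the query, to
\[
\tfrac12q_{k+1}+\eta y_{k+1}
+\sum_{i>k}(\psi_i(\theta)-1)e^{-\theta}\,\v_i^\T\x .
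\]
Since $\log\ell_k\in\Theta_i$ for all $i>k$, Lemma~\ref{lem:hide}(b) shows that
the last sum is locally a linear function of $(\ell,\x)$. Its Hessian is zero.
All other terms of $G$ are determined by ${\cal I}_{k+1}$ and
$\Theta_1,\ldots,\Theta_k$. Thus the answers are consistent with the final $G$.

There are at most $N/2$ queries to $G$. By (\ref{progress}), every feasible
one has $y_1<\ell_0/2$, so its objective value exceeds $3\ell_0/2$. Its relative
error is more than $1/(4\ell_0)=\eta/(4N)\ge1/W\ge1/\nu$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We showed that an interior-point method does not need the gradient of its
barrier. One extra Hessian at a random point of each step recovers the
classical iteration bound from a central or a large infeasible start. The
lower bounds show that both qualifications are needed: the method has to be
randomized, and a poorly centered start costs a polynomial factor.

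Two exponents remain undetermined. For $\kappa>\nu$, the randomized complexity
lies between $\nu$ and $\nu^{3/2}$, up to logarithmic factors. We also do not
know whether the deterministic exponent $2/3$ can be attained.

\appendix
\section{Proof of Lemma~\ref{lem:hide}}\label{sec:appendix}

The constants $C$ in this appendix do not depend on $\delta\in(0,1)$. Write
$N=4^J$ and $t_j=2^{-j}\delta/\sqrt N$ for $0\le j\le J$, so that
$t_J=\delta/N$. Fix a smooth probability density $\varphi$ supported in
$[-1,1]$, and let $\varphi_t(\theta)=\varphi(\theta/t)/t$.

\vspace{0.05in}\noindent{\it Step 1 (the functions $\psi_i$):}
Let $\beta_i$ be the convolution of $\varphi_{t_J}$ with the indicator of the
$2t_J$-neighborhood of $\Theta_i$. Then $0\le\beta_i\le1$, $\beta_i=1$ near
$\Theta_i$, $\int\beta_i\le4\delta$, and $|\beta_i^{(m)}|\le Ct_J^{-m}$ for
$m=1,2$. Define
\[
\psi_i(\theta)=1-\exp\int_{-\infty}^\theta\beta_i .
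\]
This gives (b). It also gives $|\psi_i|\le C\delta$ and
$|\psi_i^{(m)}|\le Ct_J^{1-m}$ for $m=1,2,3$.

\vspace{0.05in}\noindent{\it Step 2 (the functions $P_i$):}
As in Whitney's extension method, we cut off each scale of $\psi_i$ at its own
radius. Write $\psi_i=\sum_{j=0}^J\psi_{ij}$, where
\[
\psi_{i0}=\psi_i*\varphi_{t_0},\qquad
\psi_{ij}=\psi_i*(\varphi_{t_j}-\varphi_{t_{j-1}}),\qquad
\psi_{iJ}=\psi_i-\psi_i*\varphi_{t_{J-1}},
\]
and the middle formula is for $0<j<J$. Since $\psi_i$ is $C$-Lipschitz, Step 1
gives
\begin{equation}
|\psi_{i0}|\le C\delta,\qquad
|\psi_{ij}^{(m)}|\le Ct_j^{1-m}\quad(0\le m\le3,\ (j,m)\ne(0,0)).
\label{scales}
\end{equation}
Let $\rho_j=\min\{1,\sqrt Wt_j\}$ and
\[
P_i=\psi_{i0}(\theta)\,y_i\,\chi(y_i^2)
+\sum_{j=1}^J\psi_{ij}(\theta)\,y_i\,\chi(q_i/\rho_j^2).
\]
Since $y_i^2\le q_i$, property (a) holds. The function $P=\sum_iP_i$ is bounded.

\vspace{0.05in}\noindent{\it Step 3 (derivatives of $P$):}
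For a direction $(a,\p)$ in the variables $(\theta,\bxi)$, use the norm
$|(a,\p)|_*^2=Wa^2+\|\p\|_1^2$. We claim that, along directions of unit norm,
\begin{equation}
|\nabla P|\le C\delta\sqrt W,\qquad|\nabla^2P|\le C\delta,\qquad
|\nabla^3P|\le C\delta .
\label{Pbounds}
\end{equation}
We bound separately the derivatives of order $m$ in $\theta$ and $m'$ in
$\bxi$, for $1\le m+m'\le3$. Note that $|a|\le W^{-1/2}$.

Consider first the terms with $j=0$. By Lemma~\ref{lem:chain}(b), the absolute
values of the $m'$th derivatives of $y_i\chi(y_i^2)$ have a sum over $i$ of at
most
\[
CN,\quad C\sqrt N,\quad C,\quad C\qquad\mbox{for }m'=0,1,2,3 .
\]
By (\ref{scales}), the factor $|\psi_{i0}^{(m)}|W^{-m/2}$ is at most
\[
C\delta,\quad C\delta N^{-3/4},\quad C\delta N^{-1},\quad C\delta N^{-5/4}
\qquad\mbox{for }m=0,1,2,3 .
\]
The products are at most $C\delta\sqrt N$ when $m+m'=1$, and at most $C\delta$
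when $m+m'$ is $2$ or $3$.

Now fix $j\ge1$ and a point. Since $q_i$ is nonincreasing in $i$, the indices
with $q_i\le\rho_j^2$ form a range $i\ge i_0$, possibly empty. The terms with
$i<i_0$ vanish near the point. The others involve only the blocks $i\ge i_0$,
in which $|y_i|\le1$. By Lemma~\ref{lem:chain}(b), the part of $\p$ in these
blocks has Euclidean norm at most $\sqrt8$. Consequently
\[
\sum_{i\ge i_0}|y_i|\le\sqrt N\rho_j,\qquad
\sum_{i\ge i_0}|\v_i^\T\p|\le\sqrt{8N},
\]
and the $m'$th derivative of $\chi(q_i/\rho_j^2)$ is at most $C\rho_j^{-m'}$.
The contribution of scale $j$ is thus at most
\[
C\sqrt N\,t_j(\sqrt Wt_j)^{-m}\rho_j^{1-m'}\le C\sqrt N\,t_j\rho_j^{-2}
\le C\sqrt N\Big(t_j+\frac1{Wt_j}\Big).
\]
Both series in $j$ are geometric. Their sum is at most
$C\sqrt N(t_0+1/(Wt_J))=2C\delta$. This proves (\ref{Pbounds}).

\vspace{0.05in}\noindent{\it Step 4 (return to the variables $(\ell,\x)$):}
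Let $\Psi(\theta,\bxi)=F_1(\bxi)-W\theta+P$. By Lemma~\ref{lem:chain}(a) and
(\ref{Pbounds}), its first three derivatives are bounded by $C\sqrt W$, $C$ and
$C$ in the norm $|\cdot|_*$. Consider a straight line with direction
$(\dot\ell,\dot\x)$, and put $a=\dot\ell/\ell$ and
$\p=(\dot\x-\dot\ell\bxi)/\ell$. Along this line, the first three derivatives of
$(\theta,\bxi)$ are
\[
\h_1=(a,\p),\qquad\h_2=(-a^2,-2a\p),\qquad\h_3=(2a^3,6a^2\p).
\]
With $r=|\h_1|_*$, we have $|\h_2|_*\le2r^2/\sqrt W$ and $|\h_3|_*\le6r^3/W$.
The first derivative of $\Psi$ along the line is at most $C\sqrt Wr$ in
absolute value. The second derivative is
\[
r^2-2a\nabla F_1[\p]+\nabla^2P[\h_1,\h_1]+\nabla P[\h_2]\ge(1-C\delta)r^2,
\]
where we used $\sqrt{N/W}\le\delta$. The third derivative is
\[
\nabla^3\Psi[\h_1,\h_1,\h_1]+3\nabla^2\Psi[\h_1,\h_2]+\nabla\Psi[\h_3],
\]
which is at most $Cr^3$ in absolute value. Fix $\delta\le\sqrt\eta/2$ with
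$C\delta\le1/2$. Then $G=\Psi-\log(\ell-1)$ satisfies (\ref{uptoC}) for the norm
$(r^2+\dot\ell^2/(\ell-1)^2)^{1/2}$. It tends to infinity at the boundary of
$Q_2$, because $P$ and $F_1-F_0$ are bounded. This proves (c).
\hfill$\blacksquare$

\end{document}
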